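# CERTIFIED ROBUSTNESS GROWS WITH LATENCY FOR SPIKE ENCODERS WITH FEEDBACK ON LOW-ENTROPY DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard certificates for rate-encoded spiking neural networks (SNNs) shrink as the latency $T$ grows, and their $l_\infty$ radius decays polynomially in the number of pixels $d$. We show that, on data of low metric entropy, feedback reverses the role of latency. We study encoders in which each neuron sees one pixel and all earlier spikes, and certificates that use only class probabilities and hold for every downstream network. Fix $T$ and $2<p\le\infty$. In the worst case over tasks with $l_p$ margin $\epsilon\le1/20$ and entropy $H$, where $C\ln d\le H\le d/C$, we prove that the best certified radius at constant confidence is

$$\frac{\epsilon}{\sqrt H}\Big(\frac Hd\Big)^{\alpha},\qquad \alpha=\frac{\theta^T}{2(1+\theta+\dots+\theta^{T-1})},\qquad \theta=1-\frac2p,$$

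up to a factor $O(\sqrt{\ln d})$. The case $T=1$ gives the exponent $\frac12-\frac1p$ known as the curse of dimensionality of randomized smoothing. For $l_\infty$ attacks the exponent is $\frac1{2T}$. The radius is attained by signed rate encoding that is re-centered after every frame, using a model of the unlabeled data. With $\lceil\ln d\rceil$ frames, this encoder certifies an $l_\infty$ radius of order $\epsilon/\sqrt{H\ln^3d}$.

## 1 INTRODUCTION

A spiking neural network computes with binary events over discrete time, so a static image $\mathbf x\in[0,1]^d$ must first be converted into spikes. Rate encoding draws $T$ independent Bernoulli spikes per pixel. Signed rate encoding (Mukhoty et al., 2025) first subtracts the mean of the data, and then emits $\mathrm{sBer}(v)=\mathrm{sign}(v)\,\mathrm{Ber}(|v|)$ for the centered value $v$.

The noise in these encoders yields robustness certificates through randomized smoothing (Cohen et al., 2019; Mukhoty et al., 2024). For both encoders, Anonymous (2027) certifies the $l_1$ radius $\frac{p_a-p_b}{2(T+1)}$, where $p_a,p_b$ are the two largest class probabilities. That work lists two limitations that motivate ours: latency caps the radius, and the result has no natural $l_\infty$ version.

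The second limitation is shared by randomized smoothing in general. For broad families of additive noise, the certified $l_p$ radius decays like $d^{-(1/2-1/p)}$ (Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020). Adaptive smoothing (Lyu et al., 2024) improves accuracy in experiments by observing the input in two steps. To our knowledge, it has not been determined how much each further step can gain.

We therefore ask for the best radius that any $T$-frame spike encoder can certify while the task remains solvable. The answer comes from iterating the centering step of signed rate encoding. After each frame, we re-center at a prediction made from the spikes so far, and we silence the pixels that lie close to their prediction. Such pixels do not respond to small perturbations. The number of responsive pixels falls from frame to frame, and we prove that no encoder does substantially better.

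**Contributions:**

- We introduce *predictive signed rate encoding*. On a known data set of entropy $H\le d$, it recovers every pixel to within $\epsilon/2$. Every downstream network receives the $l_\infty$ radius $\frac{(p_a-p_b)\epsilon}{29T^{3/2}\sqrt H}(H/d)^{1/(2T)}$ (Theorem 3). We extend the construction to every $p>2$ (Theorem 4).
- We prove a nearly matching worst-case limit on certificates computed from class probabilities, when $H\gtrsim T\ln d$ and $(d/H)^\alpha\gtrsim T$ (Theorem 5). It covers every pixel-wise encoder with feedback, even one designed with knowledge of the labels.
- For fixed $p$ and $T$, these results determine the optimal trade-off between latency and certified radius up to $O(\sqrt{\ln d})$, in the range stated in the abstract (Theorem 6).

## 2 BACKGROUND AND RELATED WORK

Throughout, $d\ge2$, $2<p\le\infty$, $\theta=1-2/p$, and $\alpha=\alpha(p,T)$ is as in the abstract.

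**Definition 1.** *A $T$-frame encoder draws a random seed $Z_0$, independent of $\mathbf x$, and then produces $T$ frames. Let $Z_t$ denote the seed together with the first $t$ frames. In frame $t$, the pixels emit symbols independently given $Z_{t-1}$. The law of the symbol of pixel $i$ is an arbitrary measurable function of $(t,i,x_i,Z_{t-1})$. Seeds and symbols range over finite sets of any size.*

A symbol describes the spikes of a population of neurons attached to one pixel. Because the alphabet is arbitrary, a pixel-wise encoder *without* feedback is a 1-frame encoder, however long it runs. Examples are rate encoding, signed rate encoding and stochastic quantization (Liu et al., 2026).

Write $Z=Z_T$, and let $P_{\mathbf x}$ be its law. A *base classifier* $F$ maps $Z$ to a probability vector over labels. Its *smooth classifier* is $G(\mathbf x)=\mathbb E_{Z\sim P_{\mathbf x}}F(Z)$. We write $a$ for the top label of $G(\mathbf x)$, and $p_a\ge p_b$ for its two largest entries.

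A *task* is a set $K\subseteq[0,1]^d$ with a label $y(\mathbf x)$ for each $\mathbf x\in K$. It has *$l_p$ margin* $\epsilon$ if points with different labels are at $l_p$ distance at least $\epsilon$. The *entropy of $K$ at resolution $w$* is $1+\ln\mathcal N$, where $\mathcal N$ is the least number of $l_\infty$ balls of radius $w$ that cover $K$. For example, the image of $[0,1]^k$ under a generator that is $L$-Lipschitz in $l_\infty$ has entropy $O(k\ln(2+L/w))$, for any $d$.

**Definition 2.** *An encoder certifies $l_p$ radius $R$ on a task if:*

1. *some base classifier has $G(\mathbf x)_{y(\mathbf x)}\ge0.9$ for all $\mathbf x\in K$;*
2. *for every base classifier and every $\mathbf x\in K$ with $p_a\ge0.9$, the top label is $a$ at all $\mathbf x'\in[0,1]^d$ with $\|\mathbf x'-\mathbf x\|_p<R$.*

Our certificates use the Fisher information in direction $\boldsymbol\delta$,
$$I(\mathbf x;\boldsymbol\delta)=\mathbb E_{Z\sim P_{\mathbf x}}\big[(\partial_{\boldsymbol\delta}\ln P_{\mathbf x}(Z))^2\big].$$

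**Lemma 1.** *Suppose that $P_{\mathbf x}$ is defined and continuously differentiable on $\mathbb R^d$, and that $I(\mathbf x;\boldsymbol\delta)\le\Lambda^2\|\boldsymbol\delta\|_p^2$ for all $\mathbf x\in[0,1]^d$ and all $\boldsymbol\delta$. Then, for every base classifier, the top label is the same at $\mathbf x,\mathbf x'\in[0,1]^d$ whenever $\|\mathbf x'-\mathbf x\|_p<(p_a-p_b)/\Lambda$.*

This is standard. We have $\partial_{\boldsymbol\delta}G_y=\mathbb E[(F_y-\frac12)\,\partial_{\boldsymbol\delta}\ln P_{\mathbf x}]$, so each $G_y$ is $\Lambda/2$-Lipschitz by Cauchy–Schwarz.

**A schedule.** Both sides of the trade-off use the same sequence. Given $N\ge1$, set
$$\kappa=N^{2\alpha},\qquad \nu_1=N,\qquad \nu_{t+1}=\nu_t^\theta/\kappa. \tag{1}$$
The definition of $\alpha$ gives $\nu_{T+1}=1$. Backward induction then gives $\nu_t\ge1$ for $t\le T$. Also $\nu_t/\nu_{t+1}=\kappa\nu_t^{2/p}$.

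**Related work.** Awasthi et al. (2020) and Pfrommer et al. (2023) exploit low-dimensional data in smoothing through linear projections. Naor & Ren (2025) show that $n$-point subsets of $L_p$ have separation modulus $O(p^2\sqrt{\ln n})$. This gives stable encodings with no dependence on $d$, provided that the encoder may process the entire clean image at once. Those constructions do not address neurons that see one pixel, or the number of frames such neurons need.

Several of our tools have well-known sources. Spiking only on large prediction errors is predictive coding (Boerlin et al., 2013). Paying only for threshold crossings is the idea behind the sparse vector technique and the median mechanism in differential privacy (Dwork et al., 2009; Roth & Roughgarden, 2010). Shrinking a set of violations by sampling follows Blumer et al. (1987) and Clarkson (1995), and it gives $n^{1/r}$ trade-offs for $r$-pass linear programming (Assadi et al., 2019). Our impossibility proof draws on round elimination (Miltersen et al., 1998), the Hellinger analysis of protocols (Bar-Yossef et al., 2004), and secret sharing from random codes (Chen et al., 2007).

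## 3 CERTIFIED ROBUSTNESS FOR PREDICTIVE SIGNED RATE ENCODING

The encoder is specified by the set $K$, a resolution $w>0$, and sampling rates $\rho_1,\dots,\rho_T\in(0,1]$. Its seed consists of independent masks $A_t\subseteq[d]$, where $A_t$ contains each pixel independently with probability $\rho_t$.

It maintains a center $\boldsymbol\mu_t\in[0,1]^d$, with $\boldsymbol\mu_1$ arbitrary, and a threshold $b_t=4(t-1)w$. Define the thresholded residual
$$r_t(\mathbf x)_i=\mathrm{sign}(x_i-\mu_{t,i})\,\big(|x_i-\mu_{t,i}|-b_t\big)_+ .$$
Let $\psi(u)=\sin^2(\pi u/2)$ on $[0,1]$, with $\psi=0$ below $0$ and $\psi=1$ above $1$. Frame $t$ has three steps.

1. **Spike.** Each pixel $i\in A_t$ drives neurons $l=0,\dots,\lceil1/w\rceil-1$. With $r=r_t(\mathbf x)_i$, neuron $l$ emits $\mathrm{sBer}\big(\mathrm{sign}(r)\,\psi(|r|/w-l)\big)$. Let $\hat r_i$ be $w$ times the sum of these spikes, so that $|\hat r_i-r|\le w$. The other pixels are silent.
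2. **Predict.** Using only the masks and spikes up to frame $t$, select by a fixed rule a point $\mathbf c\in K$ with $|r_t(\mathbf c)_i-\hat r_i|\le w$ for all $i\in A_t$. If none exists, halt, so that all later frames are silent.
3. **Re-center.** Set $\boldsymbol\mu_{t+1}=\boldsymbol\mu_t+r_t(\mathbf c)$.

The new center lies coordinate-wise between $\boldsymbol\mu_t$ and $\mathbf c$, so it stays in the cube. Labels are never used, so $K$ may be replaced by any superset of small entropy. Step 2 asks for a point of that set in a box. This is a scan for a finite codebook and a linear program for a polytope.

Let $U_t=\{i:|x_i-\mu_{t,i}|>b_t\}$ be the set of responsive pixels, taken to be empty after a halt. The key lemma bounds it for *every* input, including adversarial inputs outside $K$.

**Lemma 2.** *Let $K$ have entropy at most $H$ at resolution $w$. Put $n_1=d$ and $n_{t+1}=H/\rho_t$. For every $\mathbf x\in[0,1]^d$, we have $\mathbb E|U_t|\le n_t$ for $t\le T+1$, and*
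$$I(\mathbf x;\boldsymbol\delta)\le\frac{\pi^2}{w^2}\sum_{t=1}^T\rho_t\,n_t^\theta\;\|\boldsymbol\delta\|_p^2 . \tag{2}$$
*If $\rho_T=1$, then $U_{T+1}$ is empty. If $\mathbf x\in K$, the encoder never halts.*

The proof is in Appendix A.1. Balancing the terms of (2) gives the $l_\infty$ certificate.

**Theorem 3.** *Let $T\ge1$, and let $K$ have entropy at most $H\le d$ at resolution $\epsilon/(9T)$. There is a $T$-frame encoder with $\lceil9T/\epsilon\rceil$ signed neurons per pixel such that:*

1. *For every base classifier and all $\mathbf x,\mathbf x'\in[0,1]^d$, the top label at $\mathbf x'$ is $a$ whenever*
$$\|\mathbf x'-\mathbf x\|_\infty<\frac{(p_a-p_b)\,\epsilon}{29\,T^{3/2}\sqrt H}\Big(\frac Hd\Big)^{\frac1{2T}}. \tag{3}$$
2. *For every $\mathbf x\in K$, the final center always satisfies $\|\boldsymbol\mu_{T+1}-\mathbf x\|_\infty\le4\epsilon/9$. Hence any task on $K$ with $l_\infty$ margin $\epsilon$ has a base classifier that is correct with probability one.*
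3. *The expected number of pixel–frame pairs that spike is at most $TH(d/H)^{1/T}$.*

*Proof.* Take $w=\epsilon/(9T)$, $\kappa=(d/H)^{1/T}$ and $\rho_t=\kappa^{t-T}$. Then $\rho_tn_t=H\kappa$ for every $t$. Lemmas 1 and 2 give (3), since $9\pi<29$.

As $\rho_T=1$, the final error on $K$ is at most $b_{T+1}=4\epsilon/9$. All points of $K$ within this distance of $\boldsymbol\mu_{T+1}$ share one label, which the base classifier outputs. Finally, only pixels in $A_t\cap U_t$ spike, and this set has expected size at most $\rho_tn_t$. □

At the latency $T=4$ used by Anonymous (2027), the radius scales as $d^{-1/8}$ for fixed $H$. At $T=\lceil\ln d\rceil$, the last factor of (3) is at least $e^{-1/2}$. An existing SNN can be attached by feeding $\boldsymbol\mu_{T+1}$ to its usual encoder. The composition is a base classifier, so (3) applies to it.

### 3.1 Extension to $l_p$ attacks

For finite $p$, two classes may differ by small amounts in many pixels. We handle this by running the encoder at several resolutions in parallel, which leaves the number of frames unchanged.

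**Theorem 4.** *Fix $2<p<\infty$ and $T\ge1$. There is $c=c(p,T)>0$ with the following property. Suppose a task has $l_p$ margin $\epsilon$, and entropy at most $H\le d$ at resolution $c\,\epsilon\,d^{-1/p}$. Then a $T$-frame encoder that does not use the labels certifies the $l_p$ radius $c\,\epsilon H^{-1/2}(H/d)^{\alpha}$.*

The proof is in Appendix A.2.

## 4 LIMITS FOR ALL ENCODERS WITH $T$ FRAMES

**Theorem 5.** *There is a universal constant $C$ such that the following holds. Let $2<p\le\infty$, $0<\epsilon\le1/20$ and $0<\beta\le1/2$. Assume*
$$H\ge CT\ln d\,\ln(1/\beta),\qquad (d/H)^\alpha\ge CT.$$
*Then there is a binary task with $l_p$ margin $\epsilon$ and entropy at most $H$ at resolution $\epsilon/d$, together with a distribution on $K$, with the following property.*

*Take any $T$-frame encoder for which some base classifier has $\mathbb E_{\mathbf x}G(\mathbf x)_{y(\mathbf x)}\ge0.9$. With probability at least $0.4$ over $\mathbf x$, there are an input $\mathbf x'$ and a set $E$ of encodings such that $P_{\mathbf x}(E)\le\beta$, $P_{\mathbf x'}(E)>1/2$, and*
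$$\|\mathbf x'-\mathbf x\|_p\le CT^2\sqrt{\ln d\,\ln(1/\beta)}\;\frac{\epsilon}{\sqrt H}\Big(\frac Hd\Big)^\alpha. \tag{4}$$

To see what this means for certificates, take any base classifier and overwrite its output on $E$ with a wrong label. Its class probabilities at $\mathbf x$ move by at most $\beta$, yet the wrong label now wins at $\mathbf x'$. So no certificate that knows the network only through these probabilities, up to an error $\beta$, can exceed (4).

The hard task hides one pattern inside another, to depth $T$. Until the encoder has learned a pattern, it cannot place its thresholds so as to silence that pattern. To stay insensitive, it must then sample the corresponding region so lightly that it misses the smaller region inside. It therefore descends only one level per frame. The proof is in Appendices A.3–A.5.

Let $R^\star$ be the infimum, over tasks with $l_p$ margin $\epsilon$ and entropy at most $H$ at resolution $\epsilon/d$, of the supremum of the radii certified by $T$-frame encoders.

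**Theorem 6.** *Fix $2<p\le\infty$ and $T\ge1$. There are $c,C>0$, depending only on $p$ and $T$, such that for $0<\epsilon\le1/20$ and $C\ln d\le H\le d/C$,*
$$c\,\frac{\epsilon}{\sqrt H}\Big(\frac Hd\Big)^{\alpha(p,T)}\le R^\star\le C\sqrt{\ln d}\;\frac{\epsilon}{\sqrt H}\Big(\frac Hd\Big)^{\alpha(p,T)}.$$

*Proof.* For large $C$, the hypotheses force $d$ to be large. Then $\epsilon/d$ is finer than the resolutions in Theorems 3 and 4, and those theorems give the left inequality. For the right inequality, apply Theorem 5 with $\beta=0.1$. The classifier that outputs one label on $E$ and the other label elsewhere violates Definition 2 at any radius larger than (4). □

| $\alpha(p,T)$ | $T=1$ | $T=2$ | $T=3$ | $T=4$ |
|---|---|---|---|---|
| $p=\infty$ | 1/2 | 1/4 | 1/6 | 1/8 |
| $p=4$ | 1/4 | 1/12 | 1/28 | 1/60 |

Table 1: The optimal exponent of the dimension. It decays like $1/T$ for $l_\infty$, and geometrically for each finite $p$.

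## 5 COMPARISON WITH ADAPTIVE RANDOMIZED SMOOTHING

The closest certification method is the masking scheme of Lyu et al. (2024). In its multi-step form, step $t$ chooses a nonzero mask $\mathbf m_t$ from the earlier observations. It then observes $\mathbf m_t\odot\mathbf x$ under Gaussian noise of variance $\|\mathbf m_t\|_2^2\sigma_t^2/d$ per pixel. With $S=\sum_t\sigma_t^{-2}$, the certified $l_\infty$ radius is
$$\frac{\Phi^{-1}(p_a)-\Phi^{-1}(p_b)}{2\sqrt{dS}}.$$

Consider the task of separating $\mathbf 0$ from $\epsilon\mathbf e_1,\dots,\epsilon\mathbf e_d$, which has entropy $O(\ln d)$. By the chain rule,
$$\sum_{i=1}^d\mathrm{KL}(P_{\mathbf 0}\,\|\,P_{\epsilon\mathbf e_i})=\epsilon^2dS/2.$$
If every point is classified correctly with probability $0.9$, Pinsker's inequality makes each term at least $1.28$. Hence $S\ge2.56/\epsilon^2$.

At fixed confidence, that certificate is therefore $O(\epsilon/\sqrt d)$ for any number of steps. On the same task, Theorem 3 gives $\Omega(\epsilon/\ln^2d)$. Adaptive linear masks thus cannot reproduce the effect of adaptive firing thresholds.

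## 6 LIMITATIONS AND FUTURE WORK

The results are theoretical, and we report no experiments. The gain requires $H\ll d$, and we do not claim that (3) improves certified accuracy on current image benchmarks. The encoder needs a model of the data, and its prediction step can be expensive for nonconvex models. We do not bound the size of a spiking circuit for that step or for the base classifier.

Our certificates concern attacks on the input and do not cover attacks on the spikes. Class probabilities must still be estimated by sampling. Like the earlier barriers for smoothing, Theorem 5 limits what class probabilities can certify, and a particular network may be more robust. Closing the $\sqrt{\ln d}$ gap and finding the exact polynomial dependence on $T$ remain open.

## REFERENCES

Anonymous. Improved certified robustness and adversarial attacks for rate-encoded spiking neural networks. Under review at *ICLR*, 2027.

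S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.

P. Awasthi, H. Jain, A. S. Rawat, and A. Vijayaraghavan. Adversarial robustness via robust low rank representations. *NeurIPS*, 2020.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

A. Blum, T. Dick, N. Manoj, and H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 1987.

M. Boerlin, C. Machens, and S. Denève. Predictive coding of dynamical variables in balanced spiking networks. *PLoS Computational Biology*, 2013.

H. Chen, R. Cramer, S. Goldwasser, R. de Haan, and V. Vaikuntanathan. Secure computation from random error correcting codes. *EUROCRYPT*, 2007.

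K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.

J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.

A. Kumar, A. Levine, T. Goldstein, and S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.

Y. Liu, P. Liu, Y. Zheng, and T. Huang. Controllable stochastic quantization encoding for adversarially robust spiking neural networks. arXiv:2610.01558, 2026.

S. Lyu, S. Shaikh, F. Shpilevskiy, E. Shelhamer, and M. Lécuyer. Adaptive randomized smoothing: Certified adversarial robustness for multi-step defences. *NeurIPS*, 2024.

P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.

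B. Mukhoty, H. AlQuabeh, G. De Masi, H. Xiong, and B. Gu. Certified adversarial robustness for rate encoded spiking neural networks. *ICLR*, 2024.

B. Mukhoty, H. AlQuabeh, and B. Gu. Improving generalization and robustness in SNNs through signed rate encoding and sparse encoding attacks. *ICLR*, 2025.

A. Naor and K. Ren. Euclidean embedding, randomized clustering, and Lipschitz extension for finite and doubling subsets of $L_p$ when $p>2$. arXiv:2502.10543, 2025.

S. Pfrommer, B. Anderson, and S. Sojoudi. Projected randomized smoothing for certified adversarial robustness. *TMLR*, 2023.

A. Roth and T. Roughgarden. Interactive privacy via the median mechanism. *STOC*, 2010.

G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

## A APPENDIX: PROOFS

### A.1 Proof of Lemma 2

If $\mathbf x\in K$, then $\mathbf c=\mathbf x$ is always feasible in step 2, so the encoder never halts.

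**Responsive pixels.** Let $\mathbf x\in[0,1]^d$ be arbitrary, and fix a $w$-cover of $K$ with at most $e^{H-1}$ points. Condition on the masks and spikes before frame $t$, and suppose that the encoder has not halted. This fixes the map $r_t$, which is 1-Lipschitz in each coordinate. For each cover point $\mathbf c'$, define
$$V(\mathbf c')=\{i:|r_t(\mathbf c')_i-r_t(\mathbf x)_i|>3w\}.$$
These sets do not depend on $A_t$.

Suppose that step 2 selects $\mathbf c$, and let $\mathbf c'$ be a cover point within $w$ of it. For $i\in A_t$, consecutive terms of the list $r_t(\mathbf c')_i,\ r_t(\mathbf c)_i,\ \hat r_i,\ r_t(\mathbf x)_i$ differ by at most $w$. Hence $V(\mathbf c')\cap A_t=\emptyset$. For $i\notin V(\mathbf c')$,
$$|x_i-\mu_{t+1,i}|\le|x_i-\mu_{t,i}-r_t(\mathbf x)_i|+|r_t(\mathbf x)_i-r_t(\mathbf c)_i|\le b_t+4w=b_{t+1}.$$

So $U_{t+1}$ lies in one of the sets $V(\mathbf c')$ that $A_t$ misses. In particular, it is empty if $\rho_t=1$. A union bound gives $\mathbb P(|U_{t+1}|>s)\le\min(1,e^{H-1-\rho_ts})$. Integrating over $s\ge0$ gives $\mathbb E|U_{t+1}|\le H/\rho_t$.

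**Fisher information.** Given the past, neuron $l$ of a sampled pixel emits $\pm1$ with probability $\psi\big((\pm(x_i-\mu_{t,i})-b_t)/w-l\big)$. These functions are continuously differentiable on $\mathbb R$, so $P_{\mathbf x}$ is continuously differentiable.

A neuron has nonzero score only if one of its arguments of $\psi$ lies in $(0,1)$. This holds for at most one neuron per pixel, and only if $i\in A_t\cap U_t$. On $(0,1)$ we have $\psi'^2/(\psi(1-\psi))=\pi^2$. The scores of the neurons, taken in time order, are martingale differences, so their variances add:
$$I(\mathbf x;\boldsymbol\delta)\le\frac{\pi^2}{w^2}\sum_t\mathbb E\sum_{i\in A_t\cap U_t}\delta_i^2=\frac{\pi^2}{w^2}\sum_t\rho_t\,\mathbb E\sum_{i\in U_t}\delta_i^2 .$$
The equality uses the independence of $A_t$ and $U_t$. Hölder's inequality bounds the last sum by $|U_t|^\theta\|\boldsymbol\delta\|_p^2$, and Jensen's inequality gives (2). □

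### A.2 Proof of Theorem 4

Use (1) with $N=d/H$. Let $g_t=(\theta/2)^t$, and let $J\ge0$ be the least integer with $2^{pJ}\ge N$. For a constant $c_0$ chosen below, run independent copies $j=0,\dots,J$ of the encoder in parallel, with
$$w_j=2^{-j}c_0\epsilon H^{-1/p},\qquad \rho_t^{(j)}=2^{-jp(1-g_t)}/\nu_{t+1}.$$
All resolutions are at least $c_0\epsilon d^{-1/p}/2$. So Lemma 2 applies when $c\le c_0/2$, with $n_t^{(j)}=H\nu_t2^{jp(1-g_{t-1})}$.

**Radius.** Since $2-p+p\theta=0$ and $\theta g_{t-1}=2g_t$,
$$\frac{\rho_t^{(j)}(n_t^{(j)})^\theta}{w_j^2}=\frac{H\kappa}{c_0^2\epsilon^2}\,2^{-jpg_t}.$$
Fisher information adds over independent copies, and the sum over $j$ is geometric. Lemma 1 therefore applies with $\Lambda=O_{p,T}(\sqrt{H\kappa}/(c_0\epsilon))$. As $\sqrt\kappa=(d/H)^\alpha$, this gives the claimed radius.

**Accuracy.** Let $\mathbf x\in K$. Copy $j$ assigns to pixel $i$ the interval of radius $4Tw_j$ around its final center. For $j=0$, this interval always contains $x_i$. For $j\ge1$, it misses $x_i$ for at most $H2^{jp(1-g_T)}$ pixels in expectation.

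Choose $\hat x_i$ in the intersection of the intervals of copies $0,\dots,j^*$, where $j^*$ is the largest index for which this intersection is nonempty. If copy $j$ is the first to miss $x_i$, then $|\hat x_i-x_i|\le8Tw_{j-1}=16Tw_j$. If no copy misses, the error is at most $8Tw_J$. Hence
$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|_p^p\le d(8Tw_J)^p+\sum_{j=1}^JH2^{jp(1-g_T)}(16Tw_j)^p\le(16Tc_0\epsilon)^p\sum_{j\ge0}2^{-jpg_T}.$$

Choose $c_0(p,T)$ so that this is at most $(\epsilon/2)^p/10$. Then $\|\hat{\mathbf x}-\mathbf x\|_p<\epsilon/2$ with probability at least $0.9$. In that event, every point of $K$ at distance less than $\epsilon/2$ from $\hat{\mathbf x}$ has label $y(\mathbf x)$, and the base classifier outputs this label. □

### A.3 The hard task for Theorem 5

**Parameters.** Let $B=\lfloor H/(8T\ln d)\rfloor$, and use (1) with $N=d/(2B)\ge d/H$. Put $\gamma=1/2500$ and
$$k_t=\Big\lfloor\frac{\nu_t}{\nu_{t+1}}\Big\rfloor,\qquad M_t=\Big\lfloor\frac{\gamma^3\sqrt{k_t}}T\Big\rfloor,\qquad m=\Big\lfloor\sqrt{\frac B{1000\ln(20/\beta)}}\Big\rfloor.$$
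We have $k_t\ge\kappa\nu_t^{2/p}/2$ and $\sqrt\kappa\ge CT$. For a large universal $C$, the hypotheses therefore give $M_t\ge1$, $m\ge1$, $k_t\ge1/\gamma$, $B\ge1000$ and $d\ge126$.

**Labels.** There are a linear code $\mathcal C\subseteq\mathbb F_2^B$ and a vector $\mathbf v$ such that:

- every vector in $\mathbf v+\mathcal C$ has weight greater than $B/10$;
- every nonzero vector in $\mathcal C^\perp$ has weight greater than $B/10$.

Indeed, choose $\mathbf v$ and $\lfloor B/2\rfloor$ generators of $\mathcal C$ uniformly at random. At most $2^{0.47B}$ vectors have weight at most $B/10$, so the failure probability is at most $3\cdot2^{-0.03B}<1$.

Draw a uniform label $y\in\{0,1\}$, and draw $\mathbf s$ uniformly from $y\mathbf v+\mathcal C$. Strings with different labels differ in more than $B/10$ positions. Under either label, any set of at most $B/10$ bits of $\mathbf s$ is uniformly distributed.

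**Images.** A *site* is a pair of pixels. It displays a phase $\phi\in\mathbb R/\mathbb Z$ as
$$\big(\tfrac12+\lambda\cos2\pi\phi,\ \tfrac12+\lambda\sin2\pi\phi\big),\qquad\lambda=10\epsilon B^{-1/p}\le\tfrac12.$$
The image has $B$ blocks, each with $k_1\cdots k_T\le N$ sites numbered consecutively from 1. The remaining pixels equal $1/2$.

Block $j$ has parameters $\omega_j$, drawn independently of $\mathbf s$ and of the other blocks. They consist of nested intervals and phases.

- $S_1$ is the whole block. For $t\le T$, split $S_t$ into $k_t$ equal intervals, and let $S_{t+1}$ be a uniformly random one. Thus $|S_t|\le\nu_t$, and $S_{T+1}$ is a single site $i^*$.
- The phases $a_t,a_t'$, for $t\le T$, are independent and uniform.

The block displays
$$\phi_i=a_t+ia_t'\quad(i\in S_t\setminus S_{t+1}),\qquad\phi_{i^*}=a_T+i^*a_T'+s_j/3.$$
Let $K$ be the set of all such images, with the distribution just described.

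**Margin.** Divide a block into consecutive groups of $k_T$ sites. If $s_j=0$, every second difference $\phi_{i-1}-2\phi_i+\phi_{i+1}$ within a group vanishes. If $s_j=1$, one of them equals $1/3$ modulo 1.

So two versions of a block with different bits differ by at least $1/12$ in some phase. They then differ by at least $\sqrt2\lambda\sin(\pi/12)>\lambda/3$ in some pixel. Images with different labels are therefore at distance at least $(\lambda/3)(B/10)^{1/p}\ge\epsilon$. In particular, the image determines its label.

**Entropy.** Rounding all $a_t,a_t'$ to multiples of $1/(126d^2)$ moves each pixel by at most $\epsilon/d$. The site $i^*$ determines all the intervals. So the entropy at resolution $\epsilon/d$ is at most
$$1+B\big(\ln(2d)+2T\ln(126d^2)\big)\le8TB\ln d\le H.$$

**Shifts.** For real $u$, let $\sigma_u$ act on the parameters of a block by $a_t\mapsto a_t+u/M_t$ for all $t$. These maps preserve the law of $\omega_j$, and $\sigma_u\sigma_{u'}=\sigma_{u+u'}$. Let $u_1,\dots,u_B$ be uniform on $[0,1]$, independent of each other and of everything else.

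### A.4 Reading a block makes the encoder sensitive to it

Write $h(P,Q)=1-\sum\sqrt{PQ}=\frac12\|\sqrt P-\sqrt Q\|_2^2$ for the squared Hellinger distance. For product laws,
$$1-h(\otimes P_i,\otimes Q_i)\le e^{-\sum_ih(P_i,Q_i)},\qquad\mathrm{TV}(\otimes P_i,\otimes Q_i)\le\sqrt{2\textstyle\sum_ih(P_i,Q_i)}. \tag{5}$$
Both follow because $1-h$ is multiplicative and $\mathrm{TV}\le\sqrt{2h}$.

**Many bits must be read.** We generate $Z$ with a simulator that knows every $\omega_j$ and reads $\mathbf s$ only when needed. In each frame, the site $i^*$ of block $j$ has one of two output laws $Q^0,Q^1$, according to $s_j$. With probability $1-\mathrm{TV}(Q^0,Q^1)$, the simulator samples from the normalized common part $\min(Q^0,Q^1)$. Otherwise it reads $s_j$ and samples from the normalized remainder of $Q^{s_j}$. This gives $Z$ its correct law. The simulator then draws a label from $F(Z)$.

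Let $\mathcal R_j$ be the event that $s_j$ is ever read, and let $X=\sum_j\mathbf 1_{\mathcal R_j}$. With the $\omega_j$ and its own randomness fixed, the simulator is a decision tree on $\mathbf s$. A leaf that reads at most $B/10$ bits is equally likely under both labels. The accuracy is therefore at most $\frac12+\frac12\mathbb P(X>B/10)$, and so
$$\mathbb P(X>B/10)\ge0.8. \tag{6}$$

**Sensitivity.** Fix a block $j$. Let $Q_{t,i}(\phi)$ be the output law of site $i$ in frame $t$, given $Z_{t-1}$, when the site displays $\phi$. Put $h_{t,i}(\phi,\phi')=h(Q_{t,i}(\phi),Q_{t,i}(\phi'))$ and
$$D_t=\sum_{i\in S_t\setminus S_{t+1}}h_{t,i}(\phi_i,\ \phi_i+u_j/M_t).$$
Let $\mathcal D_j$ be the event that $D_t\ge2/\gamma$ for some $t$.

**Lemma 7.** $\mathbb P(\mathcal R_j\setminus\mathcal D_j)\le5\gamma$.

*Proof.* Condition on $\mathbf s$ and on the parameters of the other blocks.

Let $v_{t,i}$ be the mean of $h_{t,i}(\phi,\phi')$ over independent uniform phases. Let $q_{t,i}(\ell)$ be the squared norm of the $\ell$-th Fourier coefficient of the vector-valued function $\sqrt{Q_{t,i}(\cdot)}$. By Parseval's identity, for every shift $\Delta$,
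$$v_{t,i}=\sum_{\ell\ne0}q_{t,i}(\ell),\qquad\mathbb E_\phi\,h_{t,i}(\phi,\phi+\Delta)=\sum_{\ell\ne0}2q_{t,i}(\ell)\sin^2(\pi\ell\Delta)\le2v_{t,i}. \tag{7}$$
Put $V_t=\sum_{i\in S_t}v_{t,i}$ and $W_t=\gamma^2k_t/(16T^2)$. Let $\tau$ be the first $t$ with $V_t>W_t$, or $T+1$ if there is none.

Consider an *auxiliary run* with the same parameters and seed. In its frame $t$, every site $i\in S_t$ displays $a_t+ia_t'$, and all other sites display their true phases. Let $\mathcal F_t$ consist of its history $Z_{t-1}$, the intervals $S_1,\dots,S_t$, and the phases of levels $1,\dots,t-1$.

The first $t-1$ auxiliary frames use no other parameters of the block. Thus, given $\mathcal F_t$, the later interval choices, the phases of levels $t,\dots,T$, and $u_j$ retain their original laws. In this run, $V_t$ and the events $\{\tau>t\}$ and $\{\tau=t\}$ are determined by $\mathcal F_t$.

**Case 1: frames $t<\tau$.** The true and auxiliary displays differ only on $S_{t+1}$. Each site of $S_t$ belongs to $S_{t+1}$ with probability $1/k_t$. At such a site, the two phases are independent and uniform if $t<T$. If $t=T$, they are a uniform phase and its shift by $s_j/3$.

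Evaluate both frame laws at the auxiliary history. By (5), (7) and Jensen's inequality, their expected total variation given $\mathcal F_t$ is at most $2\sqrt{V_t/k_t}$. The site $i^*$ is uniform in $S_t$, and $|S_t|\ge k_t$. So the expected probability of reading $s_j$ in this frame obeys the same bound.

Couple the two runs maximally, frame by frame, for as long as they agree. The probability that, before frame $\tau$, they separate or $s_j$ is read is at most
$$\sum_{t=1}^T4\sqrt{W_t/k_t}=\gamma. \tag{8}$$

**Case 2: the frame $t=\tau\le T$.** Work in the auxiliary run, given $\mathcal F_t$. At most one of the $k_t$ subintervals carries more than half of $V_t$. So, except with probability $1/k_t\le\gamma$, the weights $q(\ell)=\sum_{i\in S_t\setminus S_{t+1}}q_{t,i}(\ell)$, for $\ell\neq0$, sum to at least $W_t/2$. Fix such an $S_{t+1}$.

For each $\ell\ne0$, the distance from $\ell u_j$ to the integers is below $\gamma/2$ with probability $\gamma$. Otherwise $\sin^2(\pi\ell u_j)\ge\gamma^2$. By Markov's inequality, except with probability $2\gamma$, this lower bound holds for at least half of the weight. Fix such a $u_j$.

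Since $|\sin Mz|\le M|\sin z|$ for positive integers $M$, (7) shows that the mean of $D_t$ over $(a_t,a_t')$ satisfies
$$\bar D\ge\frac{\gamma^2W_t}{2M_t^2}\ge\frac1{32\gamma^2}\ge\frac4\gamma.$$
The phases $a_t+ia_t'$ are pairwise independent, and each term of $D_t$ lies in $[0,1]$. Hence $\mathrm{Var}\,D_t\le\bar D$. Chebyshev's inequality gives $\mathbb P(D_t<2/\gamma)\le4/\bar D\le\gamma$.

In the auxiliary run, the event that $\tau\le T$ and $D_\tau<2/\gamma$ therefore has probability at most $4\gamma$. Outside this event and the one in (8), there are two possibilities. Either $\tau=T+1$ and $s_j$ is never read, or the runs share $Z_{\tau-1}$ and $\mathcal D_j$ occurs in the true run. □

### A.5 Combining the blocks

Lemma 7 concerns a shift of one block. We now show that a shift $m$ times smaller, applied to all blocks, is also detectable.

**The posterior factorizes.** By Definition 1, $P_{\mathbf x}(Z)$ is a product of one factor per block and a factor that is constant on $K$. Given $\mathcal H=(Z,\mathbf s)$, the $\omega_j$ are therefore independent. Let $f_j$ be the conditional density of $\omega_j$ with respect to its original law. Using the $L^2$ norm for that law, define
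$$\chi_j=\tfrac12\int_0^1\big\|\sqrt{f_j}-\sqrt{f_j}\circ\sigma_u\big\|^2\,du.$$

Let $L_j=f_j(\sigma_{u_j}\omega_j)/f_j(\omega_j)$. This is the likelihood ratio of $Z$ when block $j$ alone is shifted by $\sigma_{u_j}$. Because shifts preserve measure,
$$\mathbb E[\sqrt{L_j}\mid\mathcal H]=1-\chi_j,\qquad\mathbb E[L_j\mid\mathcal H]\le1.$$

**Many $\chi_j$ are large.** Given all parameters, $\mathbf s$, $u_j$ and $Z_{t-1}$, the square root of the likelihood ratio of frame $t$ has mean at most $e^{-D_t}$, by (5). Iterating over frames gives $\mathbb E[\sqrt{L_j}\,e^{\sum_tD_t}]\le1$. Hence $\mathbb E[\sqrt{L_j}\,\mathbf 1_{\mathcal D_j}]\le e^{-2/\gamma}\le\gamma$.

Cauchy–Schwarz on the complement of $\mathcal D_j$ gives
$$1-\chi_j\le\mathbb E[\sqrt{L_j}\,\mathbf 1_{\mathcal D_j}\mid\mathcal H]+\sqrt{1-\mathbb P(\mathcal D_j\mid\mathcal H)}.$$
Using $\sqrt{1-z}\le1-z/2$, we obtain $\mathbb P(\mathcal R_j\mid\mathcal H)\le2\chi_j+\zeta_j$, where
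$$\zeta_j=2\,\mathbb E[\sqrt{L_j}\,\mathbf 1_{\mathcal D_j}\mid\mathcal H]+\mathbb P(\mathcal R_j\setminus\mathcal D_j\mid\mathcal H)\ge0.$$
Lemma 7 gives $\mathbb E\zeta_j\le7\gamma$.

Let $\mathcal G$ be the event that $\sum_j\chi_j\ge B/1000$. It is determined by $\mathcal H$, so
$$\mathbb P(X>B/10,\ \mathcal G^c)\le\frac{10}B\,\mathbb E[X\mathbf 1_{\mathcal G^c}]\le0.02+70\gamma<0.05.$$
With (6), this gives $\mathbb P(\mathcal G)\ge3/4$.

**The perturbation.** Obtain $\mathbf x'$ by applying $\sigma_{u_j/m}$ to block $j$, for every $j$. The pairs $(\mathbf x',\mathbf s)$ and $(\mathbf x,\mathbf s)$ have the same law. Level $t$ occupies at most $2B\nu_t$ pixels, and each of them moves by at most $2\pi\lambda/(mM_t)$. Since $k_t\ge\kappa\nu_t^{2/p}/2$,
$$\|\mathbf x'-\mathbf x\|_p\le T^{1/p}\max_t\frac{2\pi\lambda(2B\nu_t)^{1/p}}{mM_t}=O\Big(\frac{T^{3/2}\epsilon}{m\sqrt\kappa}\Big).$$
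The definitions of $m$ and $B$, together with $\sqrt\kappa\ge(d/H)^\alpha$, give (4).

**The set $E$.** Shifts are isometries of $L^2$, so the triangle inequality gives
$$\big\|\sqrt{f_j}-\sqrt{f_j}\circ\sigma_u\big\|\le m\,\big\|\sqrt{f_j}-\sqrt{f_j}\circ\sigma_{u/m}\big\|.$$
The pairs $(\omega_j,u_j)$ are independent given $\mathcal H$. Therefore, on $\mathcal G$,
$$\mathbb E\Big[\sqrt{P_{\mathbf x'}(Z)/P_{\mathbf x}(Z)}\ \Big|\ \mathcal H\Big]\le\prod_j\Big(1-\frac{\chi_j}{m^2}\Big)\le e^{-B/(1000m^2)}\le\frac\beta{20}.$$

Let $\mathcal G_{\mathbf s}$ be the set of encodings $Z$ for which $(Z,\mathbf s)$ satisfies $\mathcal G$. Since a minimum is at most a geometric mean,
$$\mathbb E\sum_{Z\in\mathcal G_{\mathbf s}}\min\big(P_{\mathbf x}(Z),P_{\mathbf x'}(Z)\big)\le\frac\beta{20}.$$
Take $E=\{Z\in\mathcal G_{\mathbf s}:P_{\mathbf x'}(Z)>P_{\mathbf x}(Z)\}$. Then
$$\mathbb E\,P_{\mathbf x}(E)\le\frac\beta{20},\qquad\mathbb E\,P_{\mathbf x'}(E^c)\le\mathbb P(\mathcal G^c)+\frac\beta{20}\le0.275.$$
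The second bound uses that $(\mathbf x',\mathbf s)$ has the same law as $(\mathbf x,\mathbf s)$.

By Markov's inequality, $P_{\mathbf x}(E)>\beta$ has probability at most $0.05$, and $P_{\mathbf x'}(E)\le1/2$ has probability at most $0.55$. With probability at least $0.4$ neither occurs, which proves Theorem 5. □
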